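\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Generic Inputs of ReLU-Layers\\ and a Short Proof of the Polytope Bias Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Haider, Ehler and Balazs that computes, from the convex hull of the weight vectors, a bias for which a ReLU-layer is injective on the closed ball. The proof moves the input slightly, so that no new neuron becomes active and the input lies in no proper subspace spanned by weight vectors. The face through which its ray leaves the convex hull is then automatically a facet whose vertices form a frame. No structure theory of polytopes is needed. The same argument covers the non-negative part of the ball, where it removes one hypothesis.
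\end{abstract}

\section{Introduction}
A \emph{ReLU-layer} applies $\relu(s)=\max(0,s)$ to each coordinate of an affine map. It is injective on a convex domain if, for every input, the weight vectors of the active neurons span the input space. Conditions of this kind go back to Bruna et al.\ \cite{bruna} and Puthawala et al.\ \cite{puth}. To verify such a condition on the ball, Haider, Ehler and Balazs introduced the \emph{Polytope Bias Estimation} (PBE), using the notion of omnidirectionality of Behrmann et al.\ \cite{behr}. Their main result, Theorem~4.4 in \cite{heb23}, obtains an admissible bias from the facets of the convex hull of the weight vectors and shows how to compute it. They later extended the method to other bounded domains \cite{heb24}.

The proof in \cite{heb23} rests on two separate geometric facts: the cones over the facets cover $\RR^n$, and the vertices of every facet span $\RR^n$. We are not aware of an earlier proof that avoids them. The proof given here uses neither. It suffices to treat a dense set of inputs, and for a generic input \emph{any} set of weight vectors that represents it must span. The formula for the bias then follows by describing one set in two ways.

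Passing to generic points is an old device. It appears in the classical proof that a polytope is an intersection of finitely many half-spaces, see Section~3.1 in \cite{grun}. For ReLU-layers without bias, the reduction to open regions of constant sign pattern is used in Section~2.1 of \cite{puth} and in Lemma~A.1 of \cite{xie}. That inactive neurons stay inactive nearby is also used in Section~2.1 of \cite{heb24}. Our contribution is the observation that one such perturbation replaces the polytope theory behind the PBE.

Section~2 fixes the notation and Section~3 recalls the link to injectivity. Section~4 states the theorem and compares the two proofs. All proofs are given in the appendix.

\section{Mathematical Context}
\subsection{Frames and ReLU-layers}
We keep the notation of \cite{heb23}. Let $X=(x_i)_{i\in I}\subseteq\RR^n$ with $|I|=m$. For $L\subseteq I$, the sub-collection $X_L=(x_i)_{i\in L}$ is a \emph{frame} if it spans $\RR^n$, and its \emph{synthesis operator} is $D_Ld=\sum_{i\in L}d_ix_i$. For a bias $\alpha\in\RR^m$, the ReLU-layer and the set of indices active at $x$ are
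\[
C_\alpha x=\big(\relu(\ip{x}{x_i}-\alpha_i)\big)_{i\in I},
\qquad
I_x^\alpha=\{i\in I:\ip{x}{x_i}\geq\alpha_i\}.
\]
We write $\BB_r$ for the closed ball of radius $r>0$ around $0$, $\Sp$ for the unit sphere, $\BB=\BB_1$ and $\BB^+=\BB\cap\RR^n_+$.

\subsection{Generic Inputs}
Call $y\neq0$ \emph{generic} if every sub-collection of $X$ whose span contains $y$ is a frame. The remaining vectors form a finite union of proper subspaces, which has no interior points. Hence, in any set that is the closure of its interior, such as $\BB$ or $\BB^+$, the generic points are dense. Moreover, strict inequalities survive small perturbations, so for fixed $x$ and $\alpha$,
\begin{equation}\label{eq:near}
I_y^\alpha\subseteq I_x^\alpha\qquad\text{for all $y$ sufficiently close to $x$.}
\end{equation}

\section{Injectivity of $C_\alpha$ on Convex Sets}
\begin{definition}[$\alpha$-rectifying, \cite{heb23}]
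The collection $X$ is \emph{$\alpha$-rectifying} on $K\subseteq\RR^n$ if $X_{I_x^\alpha}$ is a frame for every $x\in K$.
\end{definition}

The following known result explains why this property matters, see Theorem~3.2 in \cite{heb23} and Section~2.1 in \cite{heb24}. It is not used in the proof of the PBE, and we include it only to complete the path to injectivity.

\begin{theorem}[Injectivity of ReLU-layers]\label{thm:inj}
If $X$ is $\alpha$-rectifying on a convex set $K$, then $C_\alpha$ is injective on $K$.
\end{theorem}

\section{Generic Rays and Bias Estimations}
Let $P_X=\conv(X)$. A hyperplane $H=\{x:\ip{a}{x}=b\}$, $a\ne0$, \emph{supports} $P_X$ if it meets $P_X$ and $\ip{a}{x_i}\leq b$ for all $i$. Then $F=P_X\cap H$ is a \emph{face}, and a face of dimension $n-1$ is a \emph{facet}. Put $I_F=\{i\in I:x_i\in F\}$ and $\cone(F)=\{sx:x\in F,\ s\geq0\}$. A weighted average of the numbers $\ip{a}{x_i}\leq b$ equals $b$ exactly when all the weight lies on $I_F$. Therefore
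\begin{equation}\label{eq:face}
F=\conv(X_{I_F}),\qquad \cone(F)=\{D_{I_F}d:d\geq0\}.
\end{equation}

The only result we quote is the supporting hyperplane theorem: every boundary point of a closed convex set in $\RR^n$ lies on a supporting hyperplane, see Section~11 in \cite{rock}. Even this can be avoided (Remark~\ref{rem:hyp}). It yields the one geometric statement that we need.

\begin{lemma}\label{lem:ray}
Let $y$ be generic with a positive multiple in $P_X$, and let $t>0$ be maximal with $ty\in P_X$. Then $ty$ lies on a facet $F$ for which $X_{I_F}$ is a frame.
\end{lemma}

\subsection{Polytope Bias Estimation for $\BB_r$}
Let $X\subseteq\Sp$ be \emph{omnidirectional}, meaning that $0$ is an interior point of $P_X$ in $\RR^n$. For a facet $F$, set $F^\BB=\cone(F)\cap\BB$ and $F^\Sp=\cone(F)\cap\Sp$. With $F$ running over the facets that contain $x_i$, the three quantities considered in \cite{heb23} are
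\begin{equation}\label{eq:alpha}
\alpha_i^\BB=\min_{F\ni x_i}\,\min_{y\in F^\BB}\ip{y}{x_i},\qquad
\alpha_i^\Sp=\min_{F\ni x_i}\,\min_{y\in F^\Sp}\ip{y}{x_i},\qquad
\alpha_i^X=\min_{F\ni x_i}\,\min_{\ell\in I_F}\ip{x_\ell}{x_i}.
\end{equation}

\begin{theorem}[PBE for $\BB$, Theorem~4.4 in \cite{heb23}]\label{thm:pbe}
For omnidirectional $X\subseteq\Sp$, the following holds.
\begin{enumerate}[(i)]
\item $X$ is $\alpha^\BB$-rectifying on $\BB$.
\item $\alpha_i^\BB=0$ if $\alpha_i^X\geq0$, and $\alpha_i^\BB=\alpha_i^\Sp$ otherwise.
\item $\alpha_i^\BB$ is the smallest optimal value, over the facets $F\ni x_i$, of the convex programs
\begin{equation}\label{eq:opt}
\min\ \big(x_i^\top D_{I_F}\big)d\qquad\text{subject to}\quad d\geq0,\quad\|D_{I_F}d\|_2\leq1.
\end{equation}
In particular, this value is $\alpha_i^\Sp$ if $\alpha_i^X<0$.
\end{enumerate}
\end{theorem}

Since $I_{rx}^{r\alpha}=I_x^\alpha$, and lowering the bias can only enlarge the active sets, Theorems~\ref{thm:inj} and~\ref{thm:pbe} show that $C_\beta$ is injective on $\BB_r$ for every $\beta\leq r\alpha^\BB$. (The factor is $r$, as in Section~3 of \cite{heb24}. It is printed as $r^{-1}$ in \cite{heb23}.)

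\begin{remark}\label{rem:min}
The notation \eqref{eq:alpha} presupposes that every $x_i$ lies on a facet and that the minima are attained. Both are standard and are used without proof in \cite{heb23}. We verify them in Appendix~\ref{app:min}.
\end{remark}

\subsection{Polytope Bias Estimation for $\BB^+$}
We now drop omnidirectionality. Let $I^+$ be the union of the sets $I_F$ over all facets $F$ that meet $\RR^n_+$. For $i\in I^+$, define $\alpha_i^\BB$ by \eqref{eq:alpha}, read as an infimum.

\begin{theorem}[PBE for $\BB^+$]\label{thm:pbe+}
Let $X\subseteq\Sp$, and assume that every vector in $\RR^n_+$ is a non-negative linear combination of $X$. Then $X$ is $\alpha$-rectifying on $\BB^+$ for every $\alpha\in\RR^m$ with $\alpha_i=\alpha_i^\BB$ for $i\in I^+$.
\end{theorem}

This contains Theorem~4.6 in \cite{heb23}. There it is assumed that the cones over the facets meeting $\RR^n_+$ cover $\RR^n_+$, and in addition that none of these facets contains $0$.

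\subsection{Remarks on the Simplification}
The proof in \cite{heb23} has four components. Each is either removed or reduced to a single identity.
\begin{enumerate}[(a)]
\item \emph{The vertices of every facet form a frame} (Lemma~4.1 there). This is derived from a quoted result on affinely independent vertices and a computation with the normal vector. Here we need only one face, and its vertices span by the choice of the input.
\item \emph{The cones over the facets cover $\RR^n$} (Lemma~4.2(ii) there, stated without proof). This amounts to the theorem that the boundary of a polytope is the union of its facets. Here any supporting hyperplane at $ty$ will do, and no face has to be enlarged to a facet.
\item \emph{The formula for $\alpha_i^\BB$.} This is reached through the auxiliary equality $\alpha_i^\Sp=\alpha_i^X$ for $\alpha_i^X\geq0$ and a nested case distinction. Here it is read off from $\alpha_i^\BB=\min\{0,\alpha_i^\Sp\}$.
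\item \emph{The convex program.} This is obtained by relaxing a non-convex program on the sphere. Here it is the definition of $\alpha_i^\BB$ in the coordinates $d$, so no sign condition arises.
\end{enumerate}

Avoiding (a) also closes a gap in the case of $\BB^+$. Lemma~4.1 in \cite{heb23} assumes $0\notin F$, whereas its proof needs $0$ to lie outside the affine hull of $F$. This is harmless for omnidirectional $X$. However, $X=(e_1,e_2,(e_1+e_2)/\sqrt2,e_3)\subseteq\RR^3$ satisfies the hypotheses of Theorem~4.6 there, since $0\notin P_X$ and $\conv(e_1,e_2,e_3)$ is a facet with cone $\RR^3_+$. Its first three vectors are the vertices of another facet in $\RR^3_+$ and do not span. By Theorem~\ref{thm:pbe+}, the conclusion is nevertheless correct.

\begin{remark}\label{rem:hyp}
No difficulty is hidden in the supporting hyperplane theorem. For generic $y$, the hyperplane in Lemma~\ref{lem:ray} can be found by solving one linear system, see Appendix~\ref{app:hyp}.
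\end{remark}

\section{Conclusion}
The $\alpha$-rectifying property on the ball only has to be checked at generic inputs. For these, the facet and the frame property of its vertices come from the same observation. This proves the PBE in full, on the ball and on its non-negative part, with no general position assumption on the weight vectors.

\appendix
\section{Proofs}
The proof of the main theorem consists of \ref{app:ray} and \ref{app:pbe}.

\subsection{Theorem \ref{thm:inj}}
This is the argument of \cite{heb23}, taken at the midpoint as in \cite{fh,xie}.
\begin{proof}
Let $x,y\in K$ with $C_\alpha x=C_\alpha y$, and put $z=(x+y)/2\in K$. Two distinct numbers with the same ReLU value have a negative sum. Hence $\ip{x}{x_i}-\alpha_i=\ip{y}{x_i}-\alpha_i$ for all $i\in I_z^\alpha$. So $x-y$ is orthogonal to a frame, and $x=y$.
\end{proof}

\subsection{Lemma \ref{lem:ray}}\label{app:ray}
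\begin{proof}
By maximality of $t$, the point $ty$ is on the boundary of $P_X$, so it lies on a face $F=P_X\cap H$. By \eqref{eq:face}, $y$ is in the span of $X_{I_F}$. As $y$ is generic, $X_{I_F}$ is a frame. Thus $F\subseteq H$ contains $n$ linearly independent points and has dimension $n-1$.
\end{proof}

\subsection{Theorem \ref{thm:pbe}}\label{app:pbe}
\begin{proof}
(i) Let $x\in\BB$ and $\alpha=\alpha^\BB$. By \eqref{eq:near}, there is a generic $y\in\BB$ with $I_y^\alpha\subseteq I_x^\alpha$. Since $0$ is interior to $P_X$, Lemma~\ref{lem:ray} applies and gives a facet $F$ such that $y\in F^\BB$ and $X_{I_F}$ is a frame. By the definition of $\alpha^\BB$,
\[
I_F\subseteq I_y^\alpha\subseteq I_x^\alpha,
\]
so $X_{I_x^\alpha}$ is a frame.

(ii) Since $F^\BB=\{sy:0\leq s\leq1,\ y\in F^\Sp\}$ for every facet $F$, we have $\alpha_i^\BB=\min\{0,\alpha_i^\Sp\}$. If $\alpha_i^X\geq0$, then $\alpha_i^\Sp\geq0$ by \eqref{eq:face}. Otherwise $\alpha_i^\Sp\leq\alpha_i^X<0$, because $X_{I_F}\subseteq F^\Sp$.

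(iii) By \eqref{eq:face}, the substitution $y=D_{I_F}d$ maps the feasible set of \eqref{eq:opt} onto $F^\BB$, and it turns the objective into $\ip{y}{x_i}$.
\end{proof}

\subsection{Theorem \ref{thm:pbe+}}
\begin{proof}
Given $x\in\BB^+$, choose a generic $y\in\BB^+$ with $I_y^\alpha\subseteq I_x^\alpha$. By assumption, $y$ has a positive multiple in $P_X$. The facet $F$ from Lemma~\ref{lem:ray} contains $ty\in\RR^n_+$, so $I_F\subseteq I^+$. As $y\in F^\BB$, we again get $I_F\subseteq I_y^\alpha\subseteq I_x^\alpha$, where $X_{I_F}$ is a frame.
\end{proof}

\section{Remarks}
\subsection{Remark \ref{rem:min}}\label{app:min}
By \eqref{eq:face}, there are finitely many facets and each is compact. None contains the interior point $0$. So $F^\Sp$, the image of $F$ under $p\mapsto p/\|p\|$, is compact, and so is $F^\BB=[0,1]\cdot F^\Sp$.

The convex body $P_X\subseteq\BB$ is the closure of its interior, so we can let $y\to x_i$ through generic points of $P_X$. The number $t$ in Lemma~\ref{lem:ray} satisfies $1\leq t\leq1/\|y\|$, hence $ty\to x_i$. The points $ty$ lie in the union of the facets, which is closed. Therefore $x_i$ lies on a facet.

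\subsection{Remark \ref{rem:hyp}}\label{app:hyp}
The following is the usual optimality test of the simplex method. With $y$ and $t$ as in Lemma~\ref{lem:ray}, write $ty=\sum_{i\in I}c_ix_i$ as a convex combination. Since $y$ is generic, the $x_i$ with $c_i>0$ include a basis $X_L$. Define $a$ by $\ip{a}{x_\ell}=1$ for $\ell\in L$. Given $k\in I$, expand $x_k=\sum_{\ell\in L}\lambda_\ell x_\ell$, so that $\sum_\ell\lambda_\ell=\ip{a}{x_k}$. For small $\varepsilon>0$, the representation
\[
ty=\sum_{i\in I}c_ix_i+\varepsilon\Big(x_k-\sum_{\ell\in L}\lambda_\ell x_\ell\Big)
\]
has, after collecting terms, non-negative coefficients with sum $\sigma=1+\varepsilon(1-\ip{a}{x_k})>0$. Thus $ty/\sigma\in P_X$, and maximality of $t$ forces $\sigma\geq1$, that is, $\ip{a}{x_k}\leq1$. If $c_k>0$, then small $\varepsilon<0$ is allowed too, which gives $\ip{a}{x_k}=1$. Hence $\{x:\ip{a}{x}=1\}$ supports $P_X$ and contains $ty$.

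\end{document}
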